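# Batching Solves Finite-Sum Monotone Variational Inequalities on the Simplex in $\tilde\Theta(\sqrt{L/\varepsilon})$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batching lets a method make many oracle calls at once. Even so, Mirror Prox and its batched, variance-reduced versions need order $L/\varepsilon$ sequential rounds for a Lipschitz monotone variational inequality. We show that on the simplex in $\mathbb R^n$ large batches reduce this to its square root. Suppose that the components of a finite sum are $L$-Lipschitz from $\ell_1$ to $\ell_\infty$ on the nonnegative orthant, where they can be queried, and that their average is monotone there. After one full pass, our randomized method reaches gap $\varepsilon$ in $\tilde O(\sqrt{L/\varepsilon})$ rounds of $\tilde O((L/\varepsilon)^5)$ calls each. The dependence on $n$ is polylogarithmic, and computation between rounds is not restricted. Conversely, if $n\ge B(L/\varepsilon)^2$, every randomized method with $B$ query points per round needs $\Omega(\sqrt{L/\varepsilon})$ rounds. The main tool is a Poisson–exponential smoothing that preserves monotonicity up to a small multiple of the squared Hellinger distance.

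## 1 Introduction

We study the variational inequality (VI)

$$\text{find } x^*\in\Delta \text{ such that } \langle F(x^*),x-x^*\rangle\ge0 \text{ for all } x\in\Delta,\qquad F=\frac1M\sum_{m=1}^M F^m, \tag{1}$$

where $\Delta$ is the probability simplex in $\mathbb R^n$ and $F$ is monotone. The operators may be nonlinear.

**Applications.** Problem (1) covers matrix games, smooth convex–concave saddle point problems over simplices, and monotone VIs over polytopes given by their vertices. Finite sums arise when the operator is an average over data. The calls in one batch can run in parallel, so the number of sequential *rounds* matters as well as the number of calls.

**Contribution and related work.** Mirror Prox [14] solves (1) in $\tilde O(L/\varepsilon)$ rounds with a full pass in each. Its stochastic version [9] keeps the $L/\varepsilon$ term for every batch size. Variance reduction [4, 1] lowers the number of calls to $\tilde O(M+\sqrt M L/\varepsilon)$. Pichugin et al. [19] keep this count in non-Euclidean geometry for batches up to $\sqrt M$, which again gives order $L/\varepsilon$ rounds at best.

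In Euclidean geometry order $L/\varepsilon$ sequential calls are necessary [15], and hard instances for parallel batches are built in [17]. Faster rates are known under more structure. Higher-order methods [5, 21] need Lipschitz derivatives and an oracle for them. Bilinear games on simplices can be solved with $\tilde O((L/\varepsilon)^{2/3})$ matrix–vector products [10], and lower bounds for such sequential queries are given in [11, 20].

We ask how far batching can reduce the number of rounds for a general Lipschitz monotone operator on the simplex. Theorems 1 and 2 show that in high dimension the answer is $\sqrt{L/\varepsilon}$, up to logarithms. Table 1 compares the bounds.

| Reference | Operators | Rounds | Calls |
|---|---|---|---|
| Nemirovski [14] | monotone | $L/\varepsilon$ | $ML/\varepsilon$ |
| Alacaoglu, Malitsky [1] | monotone | $\sqrt M L/\varepsilon$ | $M+\sqrt ML/\varepsilon$ |
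| Pichugin et al. [19] | monotone | $L/\varepsilon$ | $M+\sqrt ML/\varepsilon$ |
| Karmarkar et al. [10] | bilinear games | $(L/\varepsilon)^{2/3}$ | $M(L/\varepsilon)^{2/3}$ |
| **Theorem 1** (a) | monotone | $\sqrt{L/\varepsilon}$ | $M+(L/\varepsilon)^{11/2}$ |
| **Theorem 2**, lower bound (b) | monotone | $\sqrt{L/\varepsilon}$ | |

*Table 1. Complexity on the simplex, without logarithmic factors. The round counts show only the term depending on $\varepsilon$. (a) Queries in the orthant and unrestricted computation between rounds. (b) At most $B$ query points per round and $n\ge B(L/\varepsilon)^2$.*

Our result concerns oracle complexity. The batches are large, and we do not claim that the work between rounds takes polynomial time.

Several ingredients have precedents.

- Randomized smoothing is a standard route to parallel convex optimization [7, 2]. The reuse of samples at nearby points by reweighting comes from [3].
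- Evaluating smooth objectives at averages of sampled vertices appears in [8].
- In one dimension, our smoothing of a function is the Phillips operator [18].
- Path following with short steps is classical [16], and local models on the simplex are central in [10].
- The lower bound uses a hidden chain, in the spirit of [13, 6].

To our knowledge, the monotonicity inequality for the smoothed operator (Lemma 2) and the local step built on it (Lemma 6) are new.

## 2 Main part

Superscripts $m$ denote components and subscripts denote coordinates. Logarithms, products, quotients, minima and inequalities of vectors are taken coordinatewise. We make the following assumptions, which are those of [19] for the $\ell_1$ norm, imposed on the orthant.

**Assumption 1.** $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n_+$.

**Assumption 2.** $\|F^m(x)-F^m(y)\|_\infty\le L\|x-y\|_1$ for all $m$ and all $x,y\in\mathbb R^n_+$.

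The components need not be monotone. In one *round*, a method chooses a list of pairs $(m,x)$ with $x\in\mathbb R^n_+$ and receives all the values $F^m(x)$. The list may depend on earlier answers and on the method's own randomness. Accuracy is measured by

$$\operatorname{Gap}(x)=\max_{v\in\Delta}\langle F(v),x-v\rangle .$$

Distances are measured by the Hellinger metric $H(x,y)=\|\sqrt x-\sqrt y\|_2$. Dividing the operators by $L$, we take $L=1$ until Theorem 1.

**Definition 1.** Fix an integer $k\ge3$. For $x\in\mathbb R^n_+$, let $\nu_i$ be independent Poisson variables with means $kx_i$, and put

$$Z_i=\frac1k\sum_{l=1}^{\nu_i}\gamma_{il},$$

where the $\gamma_{il}$ are independent standard exponential variables. Write $\mathbb E_x$ for the expectation, so that $\mathbb E_xZ=x$. Let $\gamma,\gamma'$ be further independent standard exponential variables. Define

$$\bar F(x)=\mathbb E_xF(Z),\qquad G_i(x)=\mathbb E_xF_i(Z+\gamma e_i/k).$$

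Thus $Z$ is a sum of about $k\|x\|_1$ atoms of size about $1/k$. The exponential sizes and the extra atom in $G_i$ are what make Lemma 2 work.

### 2.1 Algorithm

Given $k$, set

$$\Gamma=2+\|F(0)\|_\infty,\quad \Lambda=\ln(144nk\Gamma),\quad \beta=\frac{20\ln k}{k},\quad \mu=60\beta,\quad r=\frac1{3\sqrt k}.$$

Let $s_t=(1+r/(4\Lambda^2))^{R-t}$ for $0\le t\le R$, where $R$ is the least positive integer for which $s_0\ge2\Gamma/(\mu r)$. Let $N=\lceil20\ln(100(R+1)n^{k^2})\rceil$. Then

$$R=O(\sqrt k\,\Lambda^3),\qquad N=O(k^2\Lambda).$$

Draw independent standard exponential variables $E_1,\dots,E_n$, and put

$$\xi_i=\mu\Lambda\ln E_i,\qquad \phi(x)=\xi+\mu\ln x .$$

The method tracks points $x^*_t\in\Delta$ with positive entries such that

$$G(x^*_t)+s_t\phi(x^*_t)\ \text{ is a multiple of }\mathbf 1. \tag{2}$$

They exist by Brouwer's theorem, as fixed points of the map sending $x$ to the probability vector proportional to $\exp(-(G(x)/s_t+\xi)/\mu)$.

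**Local model.** Let $w\ge0$ satisfy $\|w\|_1\le1$ and have nonempty support $S$ with $|S|\le N$. Put

$$\mathcal Y=\{y\in\mathbb R^n_+:\ y\le4w,\ \|y\|_1\le1,\ H(y,w)\le r\}.$$

A *sample* consists of $(\nu,Z)$ drawn as in Definition 1 with $x=w$, an exponential $\gamma$, a uniform $I\in S$ and a uniform $m$, all independent. Given the values at the origin, two calls produce

$$Y=F^m(Z)-F^m(0)+|S|\,\big[F^m(Z+\gamma e_I/k)-F^m(Z)\big]_I\,e_I .$$

For $y\in\mathcal Y$ the sample has weight

$$\ell_y=e^{k(\|w\|_1-\|y\|_1)}\prod_{i\in S}(y_i/w_i)^{\nu_i}.$$

Fix an $r/(2k)$-net of $\mathcal Y$ in the $\ell_1$ norm. At a net point $y$, let $\hat G(y)$ be $F(0)$ plus the coordinatewise median of means of $\ell_yY$ over one batch. Elsewhere in $\mathcal Y$, use the value at the nearest net point. Lemma 5 specifies the batch.

**Definition 2.** For $x\in\Delta$ with positive entries, write $y=\min(x,4w)$ and $u=x-y$. We call $x$ *admissible at level $s$* if $H(x,w)\le r$ and, for some real $\tau$, the vector $g=\tau\mathbf 1-s\phi(x)$ satisfies

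$$\|g-\hat G(y)\|_\infty\le 3/k, \tag{3}$$

$$\langle g-\hat G(y'),x-y'\rangle\ge\tfrac12\langle\hat G(y)-\hat G(y'),y-y'\rangle-7\beta r^2\quad\text{for all }y'\in\mathcal Y. \tag{4}$$

If $H(x,w)\le r$, then $y\in\mathcal Y$. Moreover, by (A5),

$$\|u\|_1\le2r^2<1/(2k). \tag{5}$$

**Algorithm 1** (Batched path following)

1. Query $F^m(0)$ for all $m$. Draw $\xi$, and let $x^0\in\Delta$ be proportional to $e^{-\xi/\mu}$.
2. For $t=1,\dots,R$:
   - Obtain $w$ from $x^{t-1}$ by keeping its $N$ largest entries and setting the others to zero.
   - Query one batch of samples, in one round, and form $\hat G$.
   - Let $x^t$ be any point admissible at level $s_t$. If there is none, let $x^t=x^{t-1}$.
3. Output $x^R$.

Subtracting $F^m(0)$ is the usual variance reduction. The perturbation $\xi$ concentrates each target $x^*_t$ on $N$ coordinates, which keeps the batch small when $n$ is large.

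The next target may put mass on coordinates that the batch has never sampled. This mass is part of $u$. Ignoring it would cause an operator error of order $r^2$, which is too large for a step of length $r$. Conditions (3) and (4) account for it without further queries.

### 2.2 Analysis

We use the facts (A1)–(A7) from the appendix.

**Lemma 1.** *The maps $\bar F$ and $G$ are $1$-Lipschitz from $\ell_1$ to $\ell_\infty$, and $\|G(x)-\bar F(x)\|_\infty\le1/k$. For $x,v\in\Delta$ we have $\|G(x)\|_\infty\le\Gamma$ and*

$$\langle F(v),x-v\rangle\le\mathbb E_x\langle F(Z),Z-v\rangle\le\langle\bar F(x),x-v\rangle+2/k. \tag{6}$$

*Proof.* The first equality in (A1) bounds every partial derivative of $\bar F_i$ and $G_i$ by $\mathbb E\gamma=1$ in absolute value. The two norm bounds follow from the Lipschitz property of $F$.

The first inequality in (6) is Assumption 1 together with $\mathbb E_xZ=x$. For the second, (A3) and $\mathbb E\gamma^2=2$ give

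$$\mathbb E_x\langle F(Z),Z\rangle=\sum_ix_i\,\mathbb E_x[\gamma F_i(Z+\gamma e_i/k)]\le\langle\bar F(x),x\rangle+2/k.\qquad\square$$

The next lemma is the main step. It shows that $G$ is almost monotone. It also shows that adding a small mass $u$ retains half of the monotonicity between $y$ and $y'$.

**Lemma 2.** *Let $y,y',u\in\mathbb R^n_+$ satisfy $\|y\|_1,\|y'\|_1\le1$ and $\|u\|_1\le1/(2k)$. Then*

$$\langle G(y+u)-G(y'),y+u-y'\rangle\ge\tfrac12\langle G(y)-G(y'),y-y'\rangle-\beta\big(H^2(y,y')+\|u\|_1\big). \tag{7}$$

*In particular, taking $u=0$,*

$$\langle G(y)-G(y'),y-y'\rangle\ge-2\beta H^2(y,y'). \tag{8}$$

*Proof.* Average $F$ over small positive shifts with a smooth density. This preserves monotonicity and the Lipschitz constant, and it changes $F$ uniformly by an arbitrarily small amount. We may therefore assume that $F$ is continuously differentiable. Its Jacobian $\nabla F$ has a nonnegative quadratic form and entries bounded by $1$ in absolute value.

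Let $x\ge0$, and let $h$ vanish wherever $x$ does. Such coordinates are omitted from the sums below. Put $\hat h_i=h_i\nu_i/(kx_i)$ and

$$P(x,h)=\mathbb E_x\langle\hat h,\nabla F(Z)\hat h\rangle .$$

By (A1), $\partial_jG_i(x)=\mathbb E_x\,\partial_jF_i(Z+\gamma e_i/k+\gamma'e_j/k)$. Hence (A2) gives the identity

$$P(x,h)=\langle h,\nabla G(x)h\rangle+\frac1k\sum_i\frac{h_i^2}{x_i}\,\mathbb E_x\,\partial_iF_i(Z+\gamma e_i/k).$$

Since $0\le\partial_iF_i\le1$,

$$P(x,h)-\frac1k\sum_i\frac{h_i^2}{x_i}\le\langle h,\nabla G(x)h\rangle\le P(x,h). \tag{9}$$

The same holds for the operator $F^\sharp(a,b)=(F(a+b),F(a+b))$ on $\mathbb R^{2n}_+$, which is also monotone and $1$-Lipschitz. Its smoothing is $(G(a+b),G(a+b))$, because independent Poisson counts add. Write $P^\sharp$ for the corresponding quantity.

Now let $h=y-y'$ and $y_t=y'+th$ for $0<t<1$, and define

$$Q(t)=\langle h+u,\nabla G(y_t+tu)(h+u)\rangle,\qquad Q_0(t)=\langle h,\nabla G(y_t)h\rangle .$$

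The integrals of $Q$ and $Q_0$ over $(0,1)$ are the two inner products in (7).

Consider $P^\sharp((y_t,tu),(h,u))$, whose integrand is nonnegative. The second block has no atoms with probability $e^{-kt\|u\|_1}\ge1/2$, independently of the first block. On that event the integrand equals the integrand of $P(y_t,h)$. Therefore

$$P^\sharp((y_t,tu),(h,u))\ge\tfrac12P(y_t,h)\ge\tfrac12Q_0(t).$$

Put $D=H^2(y,y')+\|u\|_1$. We have

$$h_i^2\le2(y_i+y_i')\big(\sqrt{y_i}-\sqrt{y_i'}\big)^2,\qquad y_{t,i}\ge\min(t,1-t)(y_i+y_i').$$

Thus (9), applied to $F^\sharp$, gives

$$Q(t)-\tfrac12Q_0(t)\ge-\frac1k\Big(\sum_i\frac{h_i^2}{y_{t,i}}+\frac{\|u\|_1}{t}\Big)\ge-\frac{2D}{k\min(t,1-t)} .$$

We use this bound on $[1/k,1-1/k]$. On the rest of the interval, Lemma 1 and (A5) give

$$|Q|,\ |Q_0|\le(\|h\|_1+\|u\|_1)^2\le5D.$$

Integrating, $\int_0^1(Q-\frac12Q_0)\,dt\ge-(4\ln k+15)D/k\ge-\beta D$. $\square$

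We next describe the effect of the random perturbation.

**Lemma 3.** *With probability at least $0.98$, we have $\|\xi\|_\infty\le\mu\Lambda^2$, and every $x^*_t$ has mass at most $r^2/16$ outside some set of at most $N$ coordinates.*

*Proof.* The bound on $\xi$ fails with probability at most $2ne^{-\Lambda}\le0.01$.

The targets depend on $\xi$, so we first approximate all possible values of $G$ by a finite family. Fix $x\in\Delta$, and let $\hat x$ be the empirical distribution of $k^2$ independent draws from $x$.

A point $Z$ with parameter $\hat x$ is made of a Poisson$(k)$ number of atoms, each placed at a uniformly chosen draw. Replace each repeated choice by a fresh draw from $x$. The result has the law of $Z$ with parameter $x$. The expected number of replacements is at most $1/2$, and each moves $Z$ by at most $2/k$ in expectation. Hence

$$\|\mathbb E\bar F(\hat x)-\bar F(x)\|_\infty\le1/k.$$

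Changing one draw changes each coordinate of $\bar F(\hat x)$ by at most $2/k^2$. By (A7), a given coordinate deviates from its mean by more than $\sqrt{2\Lambda}/k$ with probability at most $2e^{-\Lambda}<1/n$. So for some realization,

$$\|G(x)-\bar F(\hat x)\|_\infty\le(2+\sqrt{2\Lambda})/k\le\mu\Lambda. \tag{10}$$

There are at most $n^{k^2}$ possible vectors $\hat x$.

For a fixed vector $a$, let $K(a)$ be the number of indices with

$$a_i+\xi_i\le\min_j(a_j+\xi_j)+3\mu\Lambda.$$

The variables $E_ie^{a_i/(\mu\Lambda)}$ are the first arrival times of independent Poisson processes. If $K(a)>N$, the $(N+1)$-st arrival of the merged process is at most $e^3$ times its first arrival. Given the $(N+1)$-st arrival, the first $N$ arrivals are distributed as independent uniform points before it. Therefore

$$\Pr[K(a)>N]\le(1-e^{-3})^N\le e^{-N/20}.$$

By the choice of $N$, with probability at least $0.99$ we have $K(\bar F(\hat x)/s_t)\le N$ for all $\hat x$ and $t$.

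On this event, (10) and $s_t\ge1$ show that at most $N$ entries of $G(x^*_t)/s_t+\xi$ lie within $\mu\Lambda$ of the smallest entry. By (2), every other coordinate of $x^*_t$ is at most $e^{-\Lambda}$. Finally, $ne^{-\Lambda}\le1/(144k)=r^2/16$. $\square$

**Lemma 4.** *If $\|\xi\|_\infty\le\mu\Lambda^2$, then $H(x^0,x^*_0)\le r/4$, and $H(x^*_{t-1},x^*_t)\le r/4$ for $1\le t\le R$.*

*Proof.* The vector $\phi(x^0)$ is a multiple of $\mathbf 1$. By (A6), (2), Lemma 1 and (A5),

$$4s_0\mu H^2(x^*_0,x^0)\le s_0\langle\phi(x^*_0)-\phi(x^0),x^*_0-x^0\rangle=-\langle G(x^*_0),x^*_0-x^0\rangle\le2\Gamma H(x^*_0,x^0).$$

The first claim follows from the choice of $s_0$.

For the second, write $x=x^*_{t-1}$, $x'=x^*_t$, $s=s_{t-1}$, $s'=s_t$ and $H=H(x,x')$. Subtracting the two relations (2) gives

$$s'\langle\phi(x)-\phi(x'),x-x'\rangle+\langle G(x)-G(x'),x-x'\rangle=(s-s')\langle\phi(x),x'-x\rangle .$$

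By (A6) and (8), the left side is at least $(4s'\mu-2\beta)H^2\ge3s'\mu H^2$.

On the right, $\langle\xi,x'-x\rangle\le2\mu\Lambda^2H$. Splitting the coordinates at $x_i=e^{-\Lambda}$ gives

$$\sum_ix_i\ln^2x_i\le\Lambda^2+n\Lambda^2e^{-\Lambda}\le2\Lambda^2.$$

Since $(x_i-x_i')_+\le2\sqrt{x_i}\,|\sqrt{x_i}-\sqrt{x_i'}|$, the Cauchy–Schwarz inequality yields

$$\langle\ln x,x'-x\rangle\le2H\Big(\sum_ix_i\ln^2x_i\Big)^{1/2}\le3\Lambda H .$$

As $\Lambda\ge3$, we get $\langle\phi(x),x'-x\rangle\le3\mu\Lambda^2H$. Hence $H\le\Lambda^2(s/s'-1)=r/4$. $\square$

One batch is enough to learn $G$ on all of $\mathcal Y$.

**Lemma 5.** *For every $w$, a batch of $O(k^5\Lambda^3)$ samples ensures, with probability at least $1-0.01/R$, that for all $y\in\mathcal Y$,*

$$|\hat G_i(y)-G_i(y)|\le r/k\quad(i\in S),\qquad|\hat G_i(y)-G_i(y)|\le2/k\quad(i\notin S). \tag{11}$$

*Proof.* By (A4), the mean of $F_i(0)+\ell_yY_i$ is $G_i(y)$ for $i\in S$, and it is $\bar F_i(y)$ otherwise.

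For $y\in\mathcal Y$ we have $\sum_{i\in S}(y_i-w_i)^2/w_i\le9H^2(y,w)\le1/k$ and $\|y^2/w\|_1\le4$. Assumption 2 gives

$$Y_i^2\le2\|Z\|_1^2+2|S|^2\,\mathbf 1_{\{I=i\}}\,\gamma^2/k^2 .$$

So (A4) implies

$$\mathbb E_w[\ell_y^2Y_i^2]\le e\,\big(2\,\mathbb E_{y^2/w}\|Z\|_1^2+4N/k^2\big)=O(\Lambda).$$

The set $\mathcal Y$ lies in the unit $\ell_1$ ball of $\mathbb R^S$. We may therefore take a net with at most $(1+4k/r)^N$ points.

Use $O(N\ln k+\ln(nR))=O(k^2\Lambda^2)$ groups, each with $O(\Lambda k^2/r^2)=O(k^3\Lambda)$ samples. By (A7) and a union bound, with the stated probability all coordinates at all net points are within $r/(2k)$ of their means. Lemma 1 now gives (11). $\square$

The last lemma shows that one round reduces the distance to the target by a factor of four.

**Lemma 6.** *Suppose that (11) holds and $H(x^*_t,w)\le r$. Then $x^*_t$ is admissible at level $s_t$. Every point $x$ admissible at that level satisfies $H(x,x^*_t)\le r/4$.*

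*Proof.* Write $x^*=x^*_t=y^*+u^*$ as in Definition 2, and put $g^*=G(x^*)$. By (2), $g^*$ has the required form. By (5) and (11),

$$\|g^*-\hat G(y^*)\|_\infty\le2r^2+2/k\le3/k,$$

which is (3).

Let $y'\in\mathcal Y$. Then $H(y^*,y')\le2r$, so $\|y^*-y'\|_1\le4r$, and $y^*-y'$ is supported on $S$. Lemma 2 gives (4) with $G$ in place of $\hat G$ and with error $6\beta r^2$.

Replacing $G$ by $\hat G$ changes the left side of (4) by at most $(r/k)4r+(2/k)2r^2$. It changes the right side by at most $(r/k)4r$. The total change is at most $12r^2/k\le\beta r^2$. Thus $x^*$ is admissible.

Now let $x=y+u$ be admissible with vector $g$. Put $a=\hat G(y)$ and $a^*=\hat G(y^*)$. Apply (4) to $x$ with $y'=y^*$, apply it to $x^*$ with $y'=y$, and add:

$$\langle g-a^*,x-y^*\rangle+\langle g^*-a,x^*-y\rangle-\langle a-a^*,y-y^*\rangle\ge-14\beta r^2 .$$

On expanding, the left side equals

$$\langle g-g^*,x-x^*\rangle+\langle g^*-a^*,u\rangle+\langle g-a,u^*\rangle .$$

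By (3) and (5), the last two terms sum to at most $12r^2/k\le\beta r^2$. By (A6),

$$\langle g-g^*,x-x^*\rangle=-s_t\mu\langle\ln x-\ln x^*,x-x^*\rangle\le-4\mu H^2(x,x^*).$$

Hence $4\mu H^2(x,x^*)\le15\beta r^2$. Since $\mu=60\beta$, this gives $H(x,x^*)\le r/4$. $\square$

We now restore the constant $L$ and state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $0<\varepsilon\le L$, and put*

$$\Lambda_0=\ln\frac{2n(2L+\|F(0)\|_\infty)}{\varepsilon}.$$

*Run Algorithm 1 on the operators $F^m/L$ with $k=\lceil C\Lambda_0^3L/\varepsilon\rceil$, where $C$ is a large absolute constant. After its first round of $M$ calls, it uses*

$$O\big(\sqrt{L/\varepsilon}\;\Lambda_0^{9/2}\big)\ \text{ rounds of }\ O\big((L/\varepsilon)^5\Lambda_0^{18}\big)\ \text{ calls each.}$$

*With probability at least $0.97$, its output $x$ satisfies*

$$\operatorname{Gap}(x)\le\max_{v\in\Delta}\mathbb E_x\langle F(Z),Z-v\rangle\le\varepsilon. \tag{12}$$

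*Proof.* Take $L=1$. Each batch uses fresh randomness. So, with probability at least $0.97$, the event of Lemma 3 holds and (11) holds in every round. We work on this event.

We claim that $H(x^t,x^*_t)\le r/4$ for all $t$. Lemma 4 gives the case $t=0$. Assume the claim for $t-1$, and let $J$ be the set that Lemma 3 provides for $x^*_{t-1}$. By the triangle inequality,

$$\Big(\sum_{i\notin J}x^{t-1}_i\Big)^{1/2}\le r/4+r/4 .$$

Keeping the $N$ largest entries discards no more mass than keeping $J$. Hence $H(w,x^{t-1})\le r/2$, and Lemma 4 gives

$$H(w,x^*_t)\le r/2+r/4+r/4=r .$$

By Lemma 6, an admissible point exists and $H(x^t,x^*_t)\le r/4$. This proves the claim.

In particular, $x=x^R$ is admissible at level $s_R=1$. Let $g=\tau\mathbf 1-\xi-\mu\ln x$ be its vector. Lemma 1 together with (3), (5) and (11) gives $\|\bar F(x)-g\|_\infty\le7/k$. For every $v\in\Delta$,

$$\langle g,x-v\rangle=\langle\xi+\mu\ln x,v-x\rangle\le2\mu\Lambda^2+\mu\ln n .$$

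Therefore (6) yields

$$\langle F(v),x-v\rangle\le\mathbb E_x\langle F(Z),Z-v\rangle\le2\mu\Lambda^2+\mu\Lambda+16/k\le3\mu\Lambda^2\le3600\Lambda^3/k .$$

Since $\Lambda=O(\Lambda_0+\ln C)$, the right side is at most $\varepsilon$ when $C$ is large enough. The counts follow from $R=O(\sqrt k\Lambda^3)$ and Lemma 5. $\square$

The total number of calls is $M+\tilde O((L/\varepsilon)^{11/2})$. When the first term dominates, this is within the call bound of [19], and the number of rounds is quadratically smaller.

**Corollary 1.** *Let $\mathcal X$ be the convex hull of $n$ given points of norm at most $D$ in a finite-dimensional normed space. On the cone generated by $\mathcal X$, let $F$ be monotone and let each $F^m$ be $L$-Lipschitz into the dual norm. Then, for $\varepsilon\le LD^2$, the VI on $\mathcal X$ can be solved to gap $\varepsilon$ with probability at least $0.97$. This takes one full pass and $\tilde O(\sqrt{LD^2/\varepsilon})$ rounds of $\tilde O((LD^2/\varepsilon)^5)$ calls at points of the cone.*

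*If $\mathcal X$ is a product of two simplices and $F=(\nabla_1f,-\nabla_2f)$, with $f$ convex–concave on the product of the two orthants, then the duality gap is also at most $\varepsilon$.*

*Proof.* Let $V$ have the given points as its columns. The operators $\lambda\mapsto V^\top F^m(V\lambda)$ satisfy Assumptions 1 and 2 with constant $LD^2$. The map $\lambda\mapsto V\lambda$ preserves the gap, so Theorem 1 applies.

For the last claim, use

$$\langle F(z),z-v\rangle\ge f(z^{(1)},v^{(2)})-f(v^{(1)},z^{(2)})$$

at $z=VZ$, where the superscripts denote the two blocks. Take expectations, and apply Jensen's inequality and (12). $\square$

## 3 Lower bound

The exponent $1/2$ cannot be improved in high dimension. The following bound already holds for $M=1$. Taking identical components extends it to every $M$.

**Theorem 2.** *Let $R,B\ge1$ be integers and $n\ge2000BR^4$. Consider any randomized method that uses $R$ rounds, queries at most $B$ distinct points of $\mathbb R^n_+$ in each, and outputs $\hat x\in\Delta$. There is an operator satisfying Assumptions 1 and 2, with $\|F(0)\|_\infty\le L$, for which*

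$$\Pr\Big[\operatorname{Gap}(\hat x)\ge\frac{L}{2400R^2}\Big]\ge0.9 .$$

*In particular, if $n\ge B(L/\varepsilon)^2$, reaching gap $\varepsilon$ with probability above $0.1$ requires $\Omega(\sqrt{L/\varepsilon})$ rounds.*

*Proof.* Put $T=2R$, $q=1-1/T$, $\delta=1/(10T^2)$ and $\sigma(x)=\sum_jx_j$. Choose distinct indices $j_1,\dots,j_T$ uniformly at random. Define

$$A_{j_1}(x)=1/T,\qquad A_{j_i}(x)=q\big(x_{j_{i-1}}-\delta\sigma(x)\big)_+\quad(2\le i\le T),$$

and let all other coordinates of $A$ vanish. Set

$$\Phi(x)=x-A(x)+\tfrac12\sigma(x)\mathbf 1,\qquad F=\tfrac L3\Phi .$$

*The assumptions hold.* The map $\Phi$ is $3$-Lipschitz from $\ell_1$ to $\ell_\infty$. For $d=x-x'$,

$$\langle\Phi(x)-\Phi(x'),d\rangle\ge\tfrac1T\|d\|_2^2-\delta\sqrt T\,|\sigma(d)|\,\|d\|_2+\tfrac12\sigma(d)^2\ge0 .$$

On $\Delta$ we have $\sigma(d)=0$, so the left side is at least $\|d\|_2^2/T$.

*The solution uses the whole chain.* Let $x^*$ solve (1). There is a real $\tau$ such that $x^*_j-A_j(x^*)\ge\tau$ for all $j$, with equality when $x^*_j>0$.

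Suppose that $\tau<0$. Then all coordinates off the chain vanish, and induction gives $x^*_{j_i}<1/T$ for every $i$. This contradicts $\sigma(x^*)=1$. Thus $x^*\ge A(x^*)$, and induction gives

$$x^*_{j_i}\ge q^{i-1}/T-(i-1)\delta\ge(1/e-1/10)/T\ge1/(4T). \tag{13}$$

*Each round reveals one index.* Call $j$ *heavy* for $x$ if $x_j>\delta\sigma(x)$. A point of the orthant has at most $10T^2$ heavy indices.

Consider an auxiliary run in which round $t$ is answered with $A_{j_i}$ replaced by zero for all $i>t$. Treat the output as a query in round $R+1$. In this run, the queries of round $t$ depend only on the method's randomness and on $j_1,\dots,j_{t-1}$.

Hence the probability that some $j_i$ with $i\ge t$ is heavy for one of these queries is at most $10BT^3/(n-T)$. Summing over the $R+1\le T$ rounds gives at most $10BT^4/(n-T)\le0.1$.

Outside this event, the auxiliary answers are the true answers, so the two runs coincide. Moreover, $\hat x_{j_i}\le\delta\le1/(20T)$ for all $i>R$. By (13),

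$$\|\hat x-x^*\|_2^2\ge\frac{R}{25T^2}=\frac1{50T}.$$

*The gap is large.* For $v=(\hat x+x^*)/2$, strong monotonicity on $\Delta$ and (1) give

$$\langle\Phi(v),\hat x-v\rangle=\langle\Phi(v),v-x^*\rangle\ge\frac{\|\hat x-x^*\|_2^2}{4T}\ge\frac1{800R^2}.$$

Multiplying by $L/3$ and averaging over the indices proves the first claim.

If $R<\sqrt{L/(2400\varepsilon)}$, then $2000R^4\le(L/\varepsilon)^2$ and $L/(2400R^2)>\varepsilon$. This gives the second claim. $\square$

For the batch size of Theorem 1, the required dimension is polynomial in $L/\varepsilon$. The two bounds on rounds then match up to powers of $\ln(L/\varepsilon)$. We leave open the smallest batch that attains this rate, a polynomial-time local step, and the round complexity for batches comparable to or larger than $n$.

## References

1. Alacaoglu, A., Malitsky, Y.: Stochastic variance reduction for variational inequality methods. COLT (2022)
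2. Bubeck, S., Jiang, Q., Lee, Y.T., Li, Y., Sidford, A.: Complexity of highly parallel non-smooth convex optimization. NeurIPS (2019)
3. Carmon, Y., Jambulapati, A., Jin, Y., Lee, Y.T., Liu, D., Sidford, A., Tian, K.: ReSQueing parallel and private stochastic convex optimization. FOCS (2023)
4. Carmon, Y., Jin, Y., Sidford, A., Tian, K.: Variance reduction for matrix games. NeurIPS (2019)
5. Chen, L., Zhang, X., Wang, H., Liu, C., Chen, Y., Zhang, J.: Halpern iteration accelerates solving high-order monotone variational inequalities. arXiv:2608.08463 (2026)
6. Diakonikolas, J., Guzmán, C.: Lower bounds for parallel and randomized convex optimization. JMLR 21 (2020)
7. Duchi, J., Bartlett, P., Wainwright, M.: Randomized smoothing for stochastic optimization. SIAM J. Optim. 22 (2012)
8. González, T., Guzmán, C., Paquette, C.: Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. arXiv:2403.02912 (2024)
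9. Juditsky, A., Nemirovski, A., Tauvel, C.: Solving variational inequalities with stochastic mirror-prox algorithm. Stochastic Systems 1 (2011)
10. Karmarkar, I., O'Carroll, L., Sidford, A.: Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347 (2026)
11. Kornowski, G., Shamir, O.: The oracle complexity of simplex-based matrix games. arXiv:2412.06990 (2024, revised 2026)
12. Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge University Press (2017)
13. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complexity 10 (1994)
14. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. 15 (2004)
15. Nemirovsky, A.: Information-based complexity of linear operator equations. J. Complexity 8 (1992)
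16. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994)
17. Novoselov, K., Dorn, Y., Dvinskikh, D., Gasnikov, A.: Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641 (2026)
18. Phillips, R.S.: An inversion formula for Laplace transforms and semi-groups of linear operators. Ann. of Math. 59 (1954)
19. Pichugin, A., Pechin, M., Beznosikov, A., Novitskii, V., Gasnikov, A.: Method with batching for stochastic finite-sum variational inequalities in non-Euclidean setting. arXiv:2408.06728 (2024)
20. Wu, W., Fang, C.: Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095 (2026)
21. Zhang, H., Wu, W., Zhang, C., Fang, C., Li, H., Lin, Z.: Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462 (2026)

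## A Basic facts

**Poisson identities.** Let $f$ have at most polynomial growth. Differentiating the Poisson probabilities gives the first equality below. The second holds for Lipschitz $C^1$ functions, by the identity $\mathbb E[\psi(\gamma)-\psi(0)]=\mathbb E\psi'(\gamma)$:

$$\partial_j\mathbb E_xf(Z)=k\,\mathbb E_x[f(Z+\gamma e_j/k)-f(Z)]=\mathbb E_x\,\partial_jf(Z+\gamma e_j/k). \tag{A1}$$

Shifting the Poisson counts gives two cases of the Mecke formula [12, Ch. 4]:

$$\mathbb E_x[\nu_i\nu_jf(Z)]=k^2x_ix_j\,\mathbb E_xf(Z+\gamma e_i/k+\gamma'e_j/k)+\mathbf 1_{\{i=j\}}\,kx_i\,\mathbb E_xf(Z+\gamma e_i/k), \tag{A2}$$

$$\mathbb E_x[Z_if(Z)]=x_i\,\mathbb E_x[\gamma f(Z+\gamma e_i/k)]. \tag{A3}$$

If $y$ is supported on the support $S$ of $w$, comparing Poisson probabilities gives

$$\mathbb E_w[\ell_yf(Z)]=\mathbb E_yf(Z),\qquad\mathbb E_w[\ell_y^2f(Z)]=e^{k\sum_{i\in S}(y_i-w_i)^2/w_i}\,\mathbb E_{y^2/w}f(Z). \tag{A4}$$

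**Hellinger inequalities.** For nonnegative $x,y$ of mass at most one,

$$\|x-y\|_1\le2H(x,y),\qquad\|(x-4y)_+\|_1\le2H^2(x,y). \tag{A5}$$

The first is the Cauchy–Schwarz inequality. The second follows from $a^2-4b^2\le\frac43(a-b)^2$. For positive $x,y$,

$$\langle\ln x-\ln y,x-y\rangle\ge4H^2(x,y). \tag{A6}$$

**Concentration (A7).**

- *McDiarmid's inequality.* Suppose a function of $K$ independent variables changes by at most $c$ when one variable changes. Then it deviates from its mean by more than $\alpha$ with probability at most $2e^{-2\alpha^2/(Kc^2)}$.
- *Median of means.* For independent copies of a variable with variance at most $V$, take the median of $q$ group means, each formed from $\lceil4V/\alpha^2\rceil$ copies. It deviates from the mean by more than $\alpha$ with probability at most $e^{-q/8}$.
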